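# Uniform Convergence for Multicalibration without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit measures calibration on a sample, and is useful only if the measurement carries over to the population. Shabat, Cohen and Mansour bounded the sample size at which this happens uniformly over a predictor class of finite graph dimension. We give a short, elementary proof of their theorem at full strength. Their argument reduces the problem, through five lemmas, to the sharp Vapnik–Chervonenkis (VC) inequality, whose standard proofs use packing numbers and chaining. We (1) carry out the reduction with one identity and one binomial expectation, and (2) prove the VC inequality by repeatedly discarding half of the sample. The only results quoted are the Sauer–Shelah lemma and the bounded differences inequality.

## 1 Introduction

Risk scores are used to decide who receives credit or treatment, so a given score should mean the same thing in every social group. *Multicalibration* [7] expresses this requirement. Within each large subpopulation, the people who receive a common score should have an average outcome close to that score.

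Predictors are usually chosen and checked on the same data. We therefore need empirical and true calibration errors to be close for all candidate predictors at once. The main theorem of Shabat, Cohen and Mansour [16] gives this guarantee for classes of finite graph dimension, and our purpose is to simplify its proof. We also give short proofs of their finite-class bound and their lower bound.

There are two technical difficulties. First, calibration error is a conditional mean, and the conditioning event varies with the predictor. We handle this with an identity whose only denominator is the true probability of that event.

Second, counting the behaviors of the class on the sample and taking a union bound loses a logarithmic factor that the theorem does not allow. This factor is normally removed by chaining, which approximates the class by nets at every scale. We remove it by comparing the Rademacher complexity on a sample with that on a random half of the sample. The comparison follows from the convexity of $x^2$.

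**Related work:** The closest work is [16]. From it we keep the passage to the level sets of the predictors, the conditioning on a subpopulation, and the three-point example for the lower bound. Rosenberg et al. [13] recast its reduction for general risk bounds. Both papers take the sharp VC inequality as given. Balsubramani et al. [2] prove uniform convergence of conditional probabilities, with an extra logarithm of the sample size.

The sharp form of the inequality of Vapnik and Chervonenkis [18] comes from work of Dudley [5], Talagrand [17] and Haussler [6]. The simplest earlier treatment we know is that of Csikós and Mustafa [4], who prove the stronger relative version of Li, Long and Srinivasan [9]. It proceeds through a preliminary bound with a logarithmic loss, a packing lemma, and chaining. Recent extensions [1, 19] also use chaining.

Our argument borrows several known techniques. Replacing independent variables one at a time is Lindeberg's method [10], which Chatterjee [3] applied to log-partition functions. Samorodnitsky [14] compares noise on all coordinates with erasure of some of them, in a similar spirit. Repeated halving is familiar from discrepancy theory [11]. The identity in Section 5 is the usual linearization of a ratio estimator. We have not seen Lemma 5, or its use to prove the sharp VC inequality, elsewhere.

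## 2 Model and Preliminaries

We use the model of [16]. The domain $\mathcal X$ is finite or countable, $D$ is a distribution on $\mathcal X\times\{0,1\}$, and $S$ is a sequence of $m$ independent draws from $D$. A predictor class is a set $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, where $\mathcal Y\subseteq[0,1]$. The subpopulations form a finite family $\Gamma$ of subsets of $\mathcal X$.

Predictions are grouped by a finite partition $\Lambda$ of $\mathcal Y$. Its cells are singletons when $\mathcal Y$ is finite, and $1/\lambda$ intervals of length $\lambda$ when $\mathcal Y=[0,1]$. The parameters $\epsilon,\delta,\gamma,\psi$ lie in $(0,1]$.

**Definition (Category).** A *category* is a pair $(U,I)\in\Gamma\times\Lambda$. For a predictor $h$, its members are the points with $x\in U$ and $h(x)\in I$. It is *interesting* for $h$ if $\Pr_D[x\in U]\ge\gamma$ and $\Pr_D[h(x)\in I\mid x\in U]\ge\psi$.

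**Definition (Calibration error).** The true error is
$$c(h,U,I)=\mathbb E_D[\,y-h(x)\mid x\in U,\ h(x)\in I\,].$$
The empirical error $\hat c(h,U,I,S)$ is the average of $y-h(x)$ over the sample points in the category.

**Definition (Multicalibration uniform convergence).** A sample size $m$ *suffices* for $\mathcal H$ if, for every $D$, the following holds with probability at least $1-\delta$. Simultaneously for all $h\in\mathcal H$, every interesting category contains a sample point and satisfies $|\hat c-c|\le\epsilon$.

**Definition (Graph dimension).** A set $W\subseteq\mathcal X$ is *G-shattered* if, for some witness $f:W\to\mathcal Y$, every subset of $W$ has the form $\{x\in W:h(x)=f(x)\}$ with $h\in\mathcal H$. The largest size of such a set is $d_G(\mathcal H)$.

Appendix A recalls the VC dimension and states the two results that we quote.

## 3 Our Contributions

We reprove the three bounds of [16]. The second is the main theorem.

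**Theorem 1.** *For a finite class $\mathcal H$, every $m\ge\frac{4}{\epsilon^2\gamma\psi}\ln\frac{2|\Gamma||\mathcal H||\Lambda|}{\delta}$ suffices.*

**Theorem 2.** *There is an absolute constant $C$ such that, if $\mathcal Y$ is finite and $d_G(\mathcal H)\le d$ for an integer $d\ge1$, then every*
$$m\ \ge\ \frac{C}{\epsilon^2\psi^2\gamma}\left(d+\ln\frac{|\Gamma||\mathcal Y|}{\delta}\right)$$
*suffices.*

The condition $d\ge1$ is automatic once $\mathcal H$ contains two predictors.

**Theorem 3.** *Suppose there are $h\in\mathcal H$, $U\in\Gamma$, points $x^0,x^1\in U$ and a point $x^2\notin U$, such that $h(x^0)$ and $h(x^1)$ lie in different cells of $\Lambda$. If $\epsilon\le1/8$ and $m$ suffices, then $m\ge\frac{1}{64\epsilon^2\gamma\psi}\ln\frac1{4\delta}$.*

The hypothesis of Theorem 3 spells out the configuration used in [16].

The two proofs of Theorem 2 compare as follows.

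| Task | In [16] | Here |
|---|---|---|
| Random number of points in a subpopulation | Chernoff lemma and a separate failure event | One binomial expectation |
| Conditional mean | Two-sided perturbation lemma for fractions | One identity |
| Sharp VC inequality | Quoted; rests on packing and chaining | Proved by halving |

A reader who grants the sharp VC inequality, as [16] and [13] do, can skip Lemmas 5 and 6 and the proof of Corollary 7.

## 4 Finite Predictor Classes

Only a random number of sample points fall in a given subpopulation or category. We do not need to show that this number is large. The failure probability is exponential in it, so we can simply take the expectation.

**Lemma 4.** *Let $G\subseteq\mathcal X\times\{0,1\}$ satisfy $D(G)\ge q>0$, and let $M\ge1$ and $s\in[0,1]$. Call some finite sequences in $G$ bad. Suppose that for each $n\ge1$, a sequence of $n$ independent draws from $D(\cdot\mid G)$ is bad with probability at most $Me^{-sn}$. Then the subsequence of $S$ lying in $G$ is empty or bad with probability at most $Me^{-smq/2}$.*

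Theorem 1 follows by taking $G$ to be a category and applying a union bound. Both proofs are in Appendix B.

## 5 Predictor Classes with Finite Graph Dimension

In this section $\mathcal Y$ is finite. We first remove the conditioning on the prediction.

Fix $h$ and an interesting category $(U,\{v\})$ that contains a sample point. Let $P_U$ be $D$ conditioned on $x\in U$, and let $\hat P_U$ be the empirical distribution of the sample points with $x\in U$. For $b\in\{0,1\}$ put
$$p_b=P_U[h(x)=v,\ y=b],\qquad \hat p_b=\hat P_U[h(x)=v,\ y=b].$$
The true and empirical mean outcomes are $\mu=p_1/(p_0+p_1)$ and $\hat\mu=\hat p_1/(\hat p_0+\hat p_1)$, and $c-\hat c=\mu-\hat\mu$. Since $(1-\hat\mu)\hat p_1=\hat\mu\hat p_0$,
$$(p_0+p_1)(\mu-\hat\mu)=(1-\hat\mu)p_1-\hat\mu p_0=(1-\hat\mu)(p_1-\hat p_1)+\hat\mu(\hat p_0-p_0).$$
The right side is a convex combination, and $p_0+p_1\ge\psi$. Hence
$$\psi\,|\hat c-c|\ \le\ \max_{b\in\{0,1\}}|\hat p_b-p_b|. \tag{1}$$

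It remains to estimate the probabilities $p_b$ uniformly in $h$. For a nonempty family $\mathcal A$ of subsets of a finite set $V$, define
$$R(\mathcal A)=\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\sigma_i,\qquad \mathcal A|_J=\{A\cap J:A\in\mathcal A\},$$
where the $\sigma_i$ are independent uniform signs. The next lemma takes the place of chaining.

**Lemma 5 (Halving).** *Let $J$ contain each element of $V$ independently with probability $1/2$. For every $s>0$,*
$$R(\mathcal A)\ \le\ \sqrt2\,\frac{\sinh s}{s}\ \mathbb E_J R(\mathcal A|_J)+\frac{\ln|\mathcal A|}{s}.$$

For small $s$, the factor in front is close to $\sqrt2$, which is exactly the factor allowed by growth of order $\sqrt{|V|}$. The logarithm from the Sauer–Shelah lemma enters only the additive term. When we iterate and normalize, these additive terms form a convergent series.

**Lemma 6.** *If $|V|=n$ and $\mathcal A$ has VC dimension at most $d$, where $d\ge1$, then $R(\mathcal A)\le110\sqrt{dn}$.*

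The standard symmetrization argument now gives the sharp VC inequality. We write $K=10^5$ and make no attempt to optimize it.

**Corollary 7.** *Let $\mathcal B$ be a family of subsets of a countable set, of VC dimension at most $d$, where $d\ge1$. Let $\hat P$ be the empirical distribution of $n\ge1$ independent draws from a distribution $P$. For every $\eta>0$,*
$$\Pr\Big[\sup_{B\in\mathcal B}|\hat P(B)-P(B)|>\eta\Big]\le2e^{Kd-n\eta^2}.$$

To prove Theorem 2, we apply Corollary 7 inside each subpopulation with $\eta=\psi\epsilon$, average using Lemma 4, and finish with (1). Appendix C contains all the proofs for this section.

## 6 Lower Bound

For Theorem 3 we place a coin of bias $1/2\pm2\epsilon$ on a category of probability $\gamma\psi$. An $\epsilon$-accurate empirical calibration error would reveal which coin was used. Le Cam's two-point method [8] bounds the probability of doing so. The calculation is in Appendix D.

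## 7 Discussion and Future Work

The proof still sums over scales, but these are sample sizes. No metric is placed on the predictor class, and no predictor is approximated by another.

Theorems 2 and 3 differ in their dependence on $\psi$. The relative approximations of [9, 4] improve on Corollary 7 for events of small probability, at the price of chaining. It would be interesting to obtain them by an equally short halving argument.

## References

1. N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
2. A. Balsubramani, S. Dasgupta, Y. Freund, S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.
3. S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
4. M. Csikós, N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.
5. R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.
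6. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
7. Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
8. L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.
9. Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 2001.
10. J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15, 1922.
11. J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.
12. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
13. H. Rosenberg, R. Bhattacharjee, K. Fawaz, S. Jha. An exploration of multicalibration uniform convergence bounds. arXiv:2202.04530, 2022.
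14. A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inform. Theory* 62, 2016.
15. N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.
16. E. Shabat, L. Cohen, Y. Mansour. Sample complexity of uniform convergence for multicalibration. *NeurIPS*, 2020. arXiv:2005.01757.
17. M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22, 1994.
18. V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
19. L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## Appendix A. Useful Definitions and Theorems

A family $\mathcal A$ *shatters* $J$ if $\mathcal A|_J$ contains every subset of $J$. Its *VC dimension* is the largest size of a shattered set.

**Sauer–Shelah lemma** [15]. *If $\mathcal A$ has VC dimension at most $d$ and $J$ is finite, then $\big|\mathcal A|_J\big|\le\sum_{i=0}^d\binom{|J|}{i}$.*

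**Bounded differences inequality** [12]. *Let $Z$ be a function of $n$ independent variables that changes by at most $L/n$ when any one of them is changed. Then $\Pr[Z>\mathbb EZ+u]\le e^{-2nu^2/L^2}$ for all $u\ge0$.*

## Appendix B. Proofs for Section 4

**Proof of Lemma 4.** Condition on the set of indices whose sample points lie in $G$, and let $N$ be its size. These points are independent draws from $D(\cdot\mid G)$. The conditional failure probability is therefore at most $Me^{-sN}$, which also holds for $N=0$ because $M\ge1$. Since $N$ is binomial and $1-e^{-s}\ge s/2$ on $[0,1]$,
$$\mathbb Ee^{-sN}=\big(1-D(G)(1-e^{-s})\big)^m\le e^{-smq/2}.\qquad\blacksquare$$

**Proof of Theorem 1.** Fix $h$ and an interesting category, which has probability at least $\gamma\psi$. We have $y-h(x)\in[-1,1]$. By bounded differences with $L=2$, its average over $n$ draws from the category differs from $c$ by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/2}$.

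By Lemma 4, the category is empty or has $|\hat c-c|>\epsilon$ with probability at most $2e^{-m\gamma\psi\epsilon^2/4}$. Summing over at most $|\Gamma||\mathcal H||\Lambda|$ choices gives at most $\delta$. $\blacksquare$

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.** Put $t=\sqrt2\sinh s$. For $z\in\mathbb R^V$ let
$$F(z)=\ln\sum_{A\in\mathcal A}\exp\Big(\sum_{i\in A}z_i\Big).$$
This exceeds $\max_A\sum_{i\in A}z_i$ by an amount between $0$ and $\ln|\mathcal A|$. Let $\sigma_J$ be $\sigma$ with the coordinates outside $J$ set to zero, where $J$ is independent of $\sigma$. It is enough to prove the middle inequality in
$$sR(\mathcal A)\ \le\ \mathbb EF(s\sigma)\ \le\ \mathbb EF(t\sigma_J)\ \le\ t\,\mathbb E_JR(\mathcal A|_J)+\ln|\mathcal A|.$$

Both $s\sigma$ and $t\sigma_J$ have independent coordinates, so we may change their distributions one coordinate at a time. With the other coordinates fixed, $F$ equals a constant plus $\ln(1-\theta+\theta e^{z_i})$ for some $\theta\in[0,1]$. The average of this logarithm over $z_i=\pm u$ is
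$$g(u)=\tfrac12\ln(1-w+w\cosh u),\qquad w=2\theta(1-\theta)\in[0,1].$$
The old coordinate contributes $g(s)$. The new one contributes $\frac12g(0)+\frac12g(t)=\frac12g(t)$.

Now $\cosh^2s=1+t^2/2\le\cosh t$. By convexity of the square,
$$(1-w+w\cosh s)^2\le1-w+w\cosh^2s\le1-w+w\cosh t.$$
Thus $g(s)\le\frac12g(t)$, so no replacement decreases $\mathbb EF$. $\blacksquare$

**Proof of Lemma 6.** If $n\le d$, then $R(\mathcal A)\le n\le\sqrt{dn}$. Otherwise choose $k\ge1$ with $n\le2^kd<2n$. Let $J_k=V$, and obtain $J_{j-1}$ from $J_j$ by keeping each element independently with probability $1/2$. Then $\mathbb E|J_j|\le2^jd$.

Write $\mathcal A_j=\mathcal A|_{J_j}$. The Sauer–Shelah lemma gives
$$|\mathcal A_j|\le\sum_{i=0}^d\binom{|J_j|}i\le2^{jd}(1+2^{-j})^{|J_j|},$$
and so $\mathbb E\ln|\mathcal A_j|\le jd+2^{-j}\,\mathbb E|J_j|\le(j+1)d$.

Put $r_j=\mathbb ER(\mathcal A_j)/(2^{j/2}d)$. Then $r_0\le\mathbb E|J_0|/d\le1$. For $j\ge1$, apply Lemma 5 to $\mathcal A_j$ with $s=1/j$ and take expectations. Comparing power series shows $\sinh s\le se^{s^2/6}$, so
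$$r_j\le e^{1/(6j^2)}\,r_{j-1}+j(j+1)2^{-j/2}.$$
The multipliers have product at most $e^{\pi^2/36}$. Therefore
$$r_k\le e^{\pi^2/36}\Big(1+\sum_{j\ge1}j(j+1)2^{-j/2}\Big)=e^{\pi^2/36}\Big(1+\frac{\sqrt2}{(1-2^{-1/2})^3}\Big)<76.$$
Finally, $R(\mathcal A)=2^{k/2}d\,r_k\le76\sqrt{2dn}\le110\sqrt{dn}$. $\blacksquare$

**Proof of Corollary 7.** Fix one of the two signs and let $Z=\sup_B\pm(\hat P(B)-P(B))$. Let $z_1,\dots,z_n$ be the sample and $z'_1,\dots,z'_n$ an independent copy. Exchanging $z_i$ with $z_i'$ preserves their joint distribution. Together with Jensen's inequality, this gives
$$n\,\mathbb EZ\le\mathbb E\sup_B\sum_i\sigma_i\big(\mathbf 1_B(z_i)-\mathbf 1_B(z'_i)\big)\le2\,\mathbb E\sup_B\sum_i\sigma_i\mathbf 1_B(z_i).$$
For each fixed sample, the index sets $\{i:z_i\in B\}$ form a family of VC dimension at most $d$. Lemma 6 therefore gives $\mathbb EZ\le a:=220\sqrt{d/n}$.

Let $u=\max(\eta-a,0)$, so that $\eta^2\le2u^2+2a^2$. By bounded differences with $L=1$,
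$$\Pr[Z>\eta]\le e^{-2nu^2}\le e^{2na^2-n\eta^2}\le e^{Kd-n\eta^2},$$
where the first inequality is trivial if $u=0$. Add the bounds for the two signs. $\blacksquare$

**Proof of Theorem 2.** We may assume $\epsilon<1/2$, since replacing $\epsilon$ by $\epsilon/3$ changes only $C$. Put $\eta=\psi\epsilon$. As $d\ge1$, a large enough $C$ ensures that
$$m\ge\frac{2}{\gamma\eta^2}\Big(Kd+\ln\frac{4|\Gamma||\mathcal Y|}{\delta}\Big).$$

Fix $v\in\mathcal Y$, $b\in\{0,1\}$ and $U\in\Gamma$ with $\Pr_D[x\in U]\ge\gamma$. Let
$$\mathcal B=\{h^{-1}(v)\times\{b\}:h\in\mathcal H\}.$$
If $\mathcal B$ shatters a set, then all its points have label $b$, and their first coordinates are G-shattered with witness $f\equiv v$. Hence $\mathcal B$ has VC dimension at most $d$.

Apply Corollary 7 to $P_U$, and then Lemma 4 with $G=U\times\{0,1\}$, $q=\gamma$, $M=2e^{Kd}$ and $s=\eta^2$. Except with probability
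$$2e^{Kd-m\gamma\eta^2/2}\le\frac{\delta}{2|\Gamma||\mathcal Y|},$$
the sample meets $U$ and $|\hat p_b-p_b|\le\eta$ for every $h\in\mathcal H$. With probability at least $1-\delta$, this holds for all such triples $(U,v,b)$ at once.

On that event, take any $h$ and any category that is interesting for it. The category contains a sample point, because $\hat p_0+\hat p_1\ge\psi-2\eta>0$. By (1), $|\hat c-c|\le\eta/\psi=\epsilon$. $\blacksquare$

## Appendix D. Proofs for Section 6

**Proof of Theorem 3.** Let $D_+$ and $D_-$ both give $x^0,x^1,x^2$ the masses $\gamma\psi$, $\gamma(1-\psi)$ and $1-\gamma$. The label is $0$ at $x^1$ and $x^2$. Under $D_\pm$, the label at $x^0$ is $1$ with probability $1/2\pm2\epsilon$.

Let $I$ be the cell containing $h(x^0)$. The category $(U,I)$ is interesting under both distributions, and its two true calibration errors differ by $4\epsilon$. Every sample therefore violates the guarantee for at least one of the two distributions. If $m$ suffices, then
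$$2\delta\ge\sum_S\min\{D_+^m(S),D_-^m(S)\}\ge\frac12\Big(\sum_S\sqrt{D_+^m(S)D_-^m(S)}\Big)^2=\frac12\Big(1-\gamma\psi+\gamma\psi\sqrt{1-16\epsilon^2}\Big)^{2m}.$$
The second step is Cauchy–Schwarz, using $\sum_S\max\{D_+^m(S),D_-^m(S)\}\le2$.

Since $16\epsilon^2\le1/4$, the expression in the last parentheses is at least $1-16\gamma\psi\epsilon^2\ge e^{-32\gamma\psi\epsilon^2}$. Thus $4\delta\ge e^{-64m\gamma\psi\epsilon^2}$, which is the claimed bound. $\blacksquare$
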